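# A cube-root limit on constraint-uniform step sizes for distributed forward-backward-half-forward equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence conditions of the distributed forward-backward-half-forward (FBHF) algorithm for generalized Nash equilibria can be relaxed. Fix a monotone Lipschitz pseudo-gradient of an $N$-agent game, with cocoercivity modulus $\theta\ge0$. We call a step size safe if it gives convergence for all convex local costs and all coupling matrices of norm at most $a$, with auxiliary decision variables allowed. For every such pseudo-gradient, a step $\gamma$ with $a^2\gamma^3>4N\theta(1+a^2\gamma^2)^2$ is unsafe. Consequently, safe steps exist if and only if the pseudo-gradient is cocoercive. On a class of games with a potential part, the safe threshold is asymptotic to $(4N\theta/a^2)^{1/3}$ as $\theta\to0$, whereas the known guarantee is at most $2\theta$. Finally, we give a fixed two-agent game, without auxiliary variables, in which FBHF fails from some initial points for every $\gamma\in(0,1)$, while the preconditioned forward-backward algorithm converges for all small steps.

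## I. Introduction

In a generalized Nash equilibrium problem, the agents are coupled through their costs and through shared constraints [2]. The variational equilibria (v-GNE) solve a monotone inclusion, so operator splitting is a natural source of distributed algorithms.

Yi and Pavel [3] introduced a preconditioned forward-backward (FB) algorithm for strongly monotone games. Franci, Staudigl and Grammatico [1] proposed two alternatives. The first uses Tseng's forward-backward-forward splitting [4]. It needs only monotonicity and Lipschitz continuity, but evaluates the pseudo-gradient twice per iteration. The second uses the forward-backward-half-forward (FBHF) splitting of Briceño-Arias and Davis [5] and needs one evaluation. In [1], FB and FBHF receive guarantees under the same hypothesis, which enters through the cocoercivity modulus $\theta$ of the pseudo-gradient. The FBHF step sizes in [1], [5] are at most $2\theta$, and the later extension [6] recovers the bound of [5].

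In this paper we ask whether FBHF needs cocoercivity, and how large its steps can be. As in [1], the steps may depend on the pseudo-gradient, the graph and a bound $a$ on the coupling matrix, but not on the other data. We prove three results.

1. For *each* monotone Lipschitz pseudo-gradient, a step with $a^2\gamma^3>4N\theta(1+a^2\gamma^2)^2$ produces a periodic orbit for suitable polytopic local sets and coupling constraints, which involve auxiliary variables (Theorem 1). If $\theta=0$, this holds for all step sizes, even agent-dependent ones.
2. If the pseudo-gradient is a gradient plus a term controlled by monotonicity, FBHF converges whenever $a^2\gamma^3\le4\eta N\theta$ with $\eta<1$ and $\gamma$ is below a bound independent of $\theta$ (Theorem 2). On this class the step size improves from order $\theta$ to order $\theta^{1/3}$, and the constant $4N$ is sharp.
3. In one fixed two-agent game, no step $\gamma\in(0,1)$ makes FBHF globally convergent, although FB converges for all small steps (Theorem 3). Thus the two algorithms do not solve the same games.

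Tightness results for splitting methods usually select a worst-case operator; see [7], [8]. In Theorem 1 the operator is prescribed and may be nonlinear. We know of no earlier result of this kind for FBHF.

Several ingredients have precedents. Curvature in only some variables is known to help Arrow–Hurwicz and gradient methods [9], [10], and our Lemma 2 is an observation of that type. Cycles on regular polygons were used for the heavy-ball method in [11]. Combining subgradient inequalities at consecutive iterates is the Zames–Falb multiplier technique, as used in [12].

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|v\|_\Psi^2=v^*\Psi v$, where $v^*$ is the conjugate transpose. We write $\mathrm i$ for the imaginary unit and $\mathbf 1$ for a vector of ones. The indicator and normal cone of a set $\Omega$ are $\iota_\Omega$ and $\mathsf N_\Omega$. The resolvent of $\mathcal C$ is $\mathrm J_{\mathcal C}=(\mathrm{Id}+\mathcal C)^{-1}$.

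## II. Mathematical Setup: Monotone Games with a Prescribed Pseudo-Gradient

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and pays $f_i(x_i,x_{-i})+g_i(x_i)$. The agents share $m$ constraints $Ax\le b$, where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. Let $n=\sum_in_i$ and $g(x)=\sum_ig_i(x_i)$.

**Standing Assumption 1 (Smooth costs).** Each $f_i(\cdot,x_{-i})$ is convex and continuously differentiable. The pseudo-gradient $F=\operatorname{col}(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$ is nonconstant, monotone and Lipschitz continuous on $\mathbb R^n$. ∎

We impose this on the whole space because the FBHF iterates can leave the local sets. The *cocoercivity modulus* of $F$ is the largest $\theta\ge0$ such that
$$\langle F(x)-F(y),x-y\rangle\ge\theta\|F(x)-F(y)\|^2\quad\text{for all }x,y.$$
Thus $F$ is cocoercive exactly when $\theta>0$.

**Standing Assumption 2 (Graph).** The agents communicate over a fixed, connected, undirected weighted graph with Laplacian $\mathbf L$. ∎

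A point $x$ is a v-GNE if, for some $\lambda\in\mathbb R^m$,
$$0\in F(x)+\partial g(x)+A^\top\lambda,\qquad 0\in\mathsf N_{\mathbb R^m_{\ge0}}(\lambda)+b-Ax .$$
We fix $F$, the graph and a number $a>0$, and let the remaining data vary.

**Definition 1 (Instance).** An *instance over $F$* is a game with smooth costs $f_1,\dots,f_N$ and the following properties.

- Each agent may have auxiliary decision variables, which enter no $f_j$.
- Each $g_i$ is proper, convex and lower semicontinuous, with closed domain $\Omega_i$.
- The coupling matrix satisfies $\|A\|\le a$, Slater's condition holds, and a v-GNE exists. ∎

In an instance, $x_i$ includes the auxiliary variables and $F$ is padded with zeros. This does not change $\theta$.

## III. Limits of Distributed Equilibrium Seeking via Operator Splitting

Agent $i$ stores $x_i$, a multiplier $\lambda_i\in\mathbb R^m$ and a consensus variable $z_i\in\mathbb R^m$. Put $v=\operatorname{col}(x,z,\lambda)$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$, $\bar{\mathbf L}=\mathbf L\otimes I_m$ and $\bar b=\operatorname{col}(b_1,\dots,b_N)$. The operators of [1] are
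$$
\begin{aligned}
\mathcal Av&=\operatorname{col}\big(F(x),\,0,\,\bar{\mathbf L}\lambda+\bar b\big),\\
\mathcal Bv&=\operatorname{col}\big(\mathbf A^\top\lambda,\,\bar{\mathbf L}\lambda,\,-\mathbf Ax-\bar{\mathbf L}z\big),\\
\mathcal Cv&=\partial g(x)\times\{0\}\times\mathsf N_{\mathbb R^{mN}_{\ge0}}(\lambda).
\end{aligned}
$$
In every instance, $\mathcal A+\mathcal B+\mathcal C$ has a zero, and the $x$-component of each zero is a v-GNE [3, Thm. 2], [1, Lem. 3]. The operator $\mathcal B$ is skew, with $\|\mathcal B\|\le a+\|\mathbf L\|$.

Let the diagonal matrices $\rho,\sigma,\tau$ collect the positive step sizes $\rho_i,\sigma_i,\tau_i$ of the agents, and let $\Psi=\operatorname{diag}(\rho^{-1},\sigma^{-1},\tau^{-1})$. We study the distributed FBHF algorithm in the operator form analyzed in [1]:
$$
\begin{aligned}
u^k&=\mathrm J_{\Psi^{-1}\mathcal C}\big(v^k-\Psi^{-1}(\mathcal A+\mathcal B)v^k\big),\\
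v^{k+1}&=u^k+\Psi^{-1}\mathcal B(v^k-u^k).
\end{aligned}\tag{1}
$$
We write $u=\operatorname{col}(\tilde x,\tilde z,\tilde\lambda)$. A *common step* $\gamma$ means $\Psi=I/\gamma$. An initial point is *admissible* if $x_i^0\in\Omega_i$ and $\lambda_i^0\ge0$ for all $i$.

**Definition 2 (Safe step sizes).** Step sizes are *safe for $F$* if, in every instance over $F$ and from every admissible initial point, the sequence $x^k$ of (1) converges to a v-GNE. ∎

The known sufficient condition is the following.

**Lemma 1** ([5, Thm. 2.3]). *If $\mathcal A$ is $\vartheta$-cocoercive, then (1) converges to a zero of $\mathcal A+\mathcal B+\mathcal C$ for every common step*
$$\gamma<\frac{4\vartheta}{1+\sqrt{1+16\vartheta^2\|\mathcal B\|^2}}.$$

When $\theta>0$, this applies with $\vartheta=\min\{\theta,1/\|\mathbf L\|\}$. The resulting bound is at most $2\theta$.

### A. Forward-backward operator splitting

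For comparison, the preconditioned FB algorithm of [3] with common step $\gamma$ is
$$
0\in\Phi(v^{k+1}-v^k)+\mathcal Av^k+(\mathcal B+\mathcal C)v^{k+1},\qquad
\Phi=\begin{bmatrix}I/\gamma&0&-\mathbf A^\top\\0&I/\gamma&-\bar{\mathbf L}\\-\mathbf A&-\bar{\mathbf L}&I/\gamma\end{bmatrix}.\tag{2}
$$
It converges under a condition that allows $\theta=0$.

**Assumption 1 (Potential part).** For some $K>0$ we have $F=\nabla\phi+E$, where $\nabla\phi$ is $K$-Lipschitz and
$$\|E(x)-E(y)\|^2\le K\langle F(x)-F(y),x-y\rangle\quad\text{for all }x,y.\qquad∎$$

The function $\phi$ need not be convex. For example, split the decisions into two groups $p,q$ and let
$$F(p,q)=\big(\nabla U(p)-G^\top q,\ Gp+R(q)\big),$$
where $U$ is convex with Lipschitz gradient, and $R$ is strongly monotone and Lipschitz. Assumption 1 holds with $\phi=U(p)+\langle Gp,q\rangle$ and $E=(-2G^\top q,R(q))$. This covers smooth, bilinearly coupled, convex–strongly concave zero-sum games. The constant $K$ stays bounded as the curvature of $U$ vanishes, while $\theta$ may tend to zero.

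**Lemma 2.** *Let Assumption 1 hold. There is $\gamma_{\rm FB}>0$, depending only on $K$, $a$ and $\mathbf L$, such that for $\gamma\le\gamma_{\rm FB}$ the iteration (2) converges to a zero of $\mathcal A+\mathcal B+\mathcal C$ in every instance and from every initial point.*

*Proof.* See Appendix A. ∎

### B. Forward-backward-half-forward splitting: unsafe steps

The next result does not use Assumption 1. Define
$$r=\min_i\frac{\rho_i}{1+a^2\rho_i\tau_i},\qquad\beta=\sum_{i=1}^N\frac1{\tau_i}.$$

**Theorem 1.** *Suppose that $a^2r^2>4\beta\theta$. For a common step, this reads*
$$a^2\gamma^3>4N\theta\,(1+a^2\gamma^2)^2.\tag{3}$$
*Then there are an instance over $F$ and an admissible initial point for which the sequence $(x^k)_{k\ge1}$ of (1) is periodic and nonconstant.*

*The instance has $2N$ coupling constraints and at most $2N+3$ auxiliary variables per agent. Each $\Omega_i$ is a polytope with nonempty interior, on which $g_i$ is linear.*

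*Proof.* We construct a slow sinusoidal motion and choose the local sets so that it is an exact orbit. See Appendix B. ∎

**Corollary 1.** *Safe step sizes for $F$ exist if and only if $F$ is cocoercive.*

*Proof.* If $\theta>0$, apply Lemma 1. If $\theta=0$, all positive step sizes satisfy the hypothesis of Theorem 1. ∎

### C. Forward-backward-half-forward splitting: larger safe steps

Lemma 1 and Theorem 1 leave a gap between the orders $\theta$ and $\theta^{1/3}$. For some games the first is correct. If $F(x)=(\mu x_1-x_2,\,x_1+\mu x_2)$, $g=0$ and $A=0$, then the primal update is a plain forward step, which diverges for $\gamma>2\mu/(1+\mu^2)=2\theta$. Under Assumption 1 with a fixed $K$, however, Theorem 1 is asymptotically exact.

**Theorem 2.** *Let Assumption 1 hold and let $\eta\in(0,1)$. There is $\gamma_0>0$, depending only on $\eta$, $K$, $a$ and $\mathbf L$, with the following property. If the common step satisfies*
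$$\gamma\le\gamma_0\quad\text{and}\quad a^2\gamma^3\le4\eta N\theta,\tag{4}$$
*then (1) converges to a zero of $\mathcal A+\mathcal B+\mathcal C$ in every instance and from every initial point.*

*Proof.* Only the motion of the average multiplier is harmful, which gives the factor $N$. Up to small errors, the multipliers also account for at most half of the total squared displacement, which gives the factor $4$. See Appendix C. ∎

Let $\gamma^\star(F)$ be the supremum of all $\bar\gamma\ge0$ such that every common step in $(0,\bar\gamma)$ is safe for $F$.

**Corollary 2.** *Fix $K$, $a$ and the graph. Uniformly over all $F$ that satisfy Assumption 1 with constant $K$ and have modulus $\theta$,*
$$\gamma^\star(F)=(1+o(1))\left(\frac{4N\theta}{a^2}\right)^{1/3}\quad\text{as }\theta\downarrow0.$$

*Proof.* Fix $\eta\in(0,1)$. For small $\theta$, the second condition in (4) implies the first. Also for small $\theta$, the step defined by $a^2\gamma^3=4N\theta/\eta$ satisfies (3). Now let $\eta\uparrow1$. ∎

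## IV. Case Study: A Game in Which No Small Step Works

Consider two agents with $x_i=(p_i,q_i)\in\mathbb R^2$ and, for $\{i,j\}=\{1,2\}$,
$$f_i=\tfrac\mu2p_i^2+\tfrac12q_i^2+q_ip_j-p_iq_j,\qquad0\le\mu\le1.\tag{5}$$
On each pair $(p_i,q_j)$, the pseudo-gradient acts as $\left[\begin{smallmatrix}\mu&-1\\1&1\end{smallmatrix}\right]$. The symmetric part of the inverse of this matrix is $\operatorname{diag}(1,\mu)/(1+\mu)$, so $\theta=\mu/(1+\mu)$. Assumption 1 holds with $E_i=(-2q_j,0)$ and $K=4$.

For small $\mu>0$ the game is strongly monotone, and the FBHF steps covered by [1], [5] are at most $2\mu$. By Corollary 2, the safe threshold is asymptotic to $2(\mu/a^2)^{1/3}$. By Lemma 2, FB can use a step independent of $\mu$.

The instance in Theorem 1 depends on the step sizes and has auxiliary variables. For $\mu=0$ we can remove both features. For $0<t\le e^{-e}$, put
$$\ell(t)=\log\frac1t,\qquad s(t)=\log\ell(t),\qquad\alpha(t)=\frac{\sin s(t)}{s(t)},$$
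and define
$$\psi(p,q)=\sup_{0<t\le e^{-e}}\left\{t\,|q-\alpha(t)p|-\frac{t^2}{\ell(t)}\right\}.\tag{6}$$
This function is convex, Lipschitz and nonnegative, with $\psi(0)=0$.

**Theorem 3.** *Consider (5) with $\mu=0$, the local costs $g_i=\psi(p_i,q_i)-q_i+\iota_{[-1,1]^2}(p_i,q_i)$, and the constraint $q_1+q_2\le0$, with $b_1=b_2=0$.*

*(i) The unique v-GNE is $x=0$. For every sufficiently small common step, the primal iterates of FB converge to it from every initial point.*

*(ii) Let both agents use the same steps $\rho,\sigma,\tau>0$, with $\rho\tau<1$. Then there are admissible initial points, arbitrarily close to a zero of $\mathcal A+\mathcal B+\mathcal C$, from which the FBHF sequence $x^k$ does not converge to $0$.*

*Proof.* At distance $t$ from the origin, $\psi$ acts almost as the constraint $q=\alpha(t)p$. The iteration moves inward where $\alpha$ is positive and outward where it is negative, which traps orbits between two radii. See Appendix D. ∎

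## V. Conclusion

Cocoercivity is exactly the condition under which distributed FBHF has step sizes that work for all local costs and all coupling matrices of bounded norm, when auxiliary variables are allowed. The preconditioned FB algorithm does not need it. As $\theta\to0$, no pseudo-gradient has a safe threshold asymptotically above $(4N\theta/a^2)^{1/3}$, and those satisfying Assumption 1 with a fixed constant attain this value. We have not determined the exact threshold for a given $F$ outside this asymptotic regime.

## VI. Appendix

### A. Convergence of the forward-backward

We first fix a normalization that is also used in Appendix C. In these two subsections $\gamma\le1$, and $C$ and $O(\cdot)$ involve constants that depend only on $K$, $a$ and $\mathbf L$. Assumption 1 implies that $E$ is $2K$-Lipschitz, so $F$ is $3K$-Lipschitz.

Translate a zero of $\mathcal A+\mathcal B+\mathcal C$ to the origin and move all constant terms into $\mathcal C$. Then:

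- $\mathcal Av=(F(x),0,\bar{\mathbf L}\lambda)$, and we may take $F$, $E$, $\phi$ and $\nabla\phi$ to vanish at $0$.
- $\mathcal C=\partial G_1\times\partial G_2$, where $G_1$ is a convex function of $w=(x,z)$ and $G_2$ is a convex function of $\lambda$. Both are nonnegative and vanish at $0$.

Let $D_k=\langle\mathcal Av^k,v^k\rangle$, and let $\lambda_\perp$ be the projection of $\lambda$ onto the range of $\bar{\mathbf L}$. Then
$$\|E(x^k)\|+\|\bar{\mathbf L}\lambda^k\|+\|\lambda_\perp^k\|\le C\sqrt{D_k},\qquad\theta\|F(x^k)\|^2\le D_k.\tag{7}$$

*Proof of Lemma 2.* Put $d^k=v^{k+1}-v^k$. The inner product of (2) with $v^{k+1}$ gives
$$\tfrac12\|v^{k+1}\|_\Phi^2-\tfrac12\|v^k\|_\Phi^2+\tfrac12\|d^k\|_\Phi^2+D_k+\langle\mathcal Av^k,d^k\rangle\le0.$$
By (7) and the smoothness of $\phi$,
$$\langle\mathcal Av^k,d^k\rangle\ge\phi(x^{k+1})-\phi(x^k)-D_k-C\|d^k\|^2.$$
For small $\gamma$, the function $V(v)=\frac12\|v\|_\Phi^2+\phi(x)$ lies between $\|v\|^2/(4\gamma)$ and $\|v\|^2/\gamma$. The two inequalities show that it decreases by at least $\|d^k\|^2/(4\gamma)$ at step $k$.

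Hence $\|v^k\|\le2\|v^0\|$ and $d^k\to0$. By continuity of the iteration map, every cluster point is a zero. The bound holds relative to every zero and from every starting time. Applying it to a cluster point proves convergence. ∎

### B. Periodic orbits of the forward-backward-half-forward

Put $\theta'=a^2r^2/(4\beta)>\theta$. There are a point $\bar x$ at which $F$ is differentiable, with Jacobian $M$, and a real vector $\xi$ such that
$$\|M\xi\|=1,\qquad\theta_0:=\langle M\xi,\xi\rangle<\theta'.\tag{8}$$
Otherwise, $\langle M\xi,\xi\rangle\ge\theta'\|M\xi\|^2$ would hold for all $\xi$ at almost every point. This inequality is convex in $M$, so it passes to mollifications of $F$ and to averages along segments. Then $F$ would be $\theta'$-cocoercive, a contradiction.

Let $\omega=2\pi/T$ for a large integer $T$, and let $\zeta=e^{\mathrm i\omega}$. Given auxiliary variables and a coupling matrix, put $\mathcal A_0v=(Mx,0,\bar{\mathbf L}\lambda)$, with $M$ padded by zeros. A *mode* is a pair of complex vectors $v,u$ such that, with $d=(\zeta-1)v$ and $e=u-v$,
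$$\Psi d=(\Psi-\mathcal B)e,\qquad h:=-\Psi e-(\mathcal A_0+\mathcal B)v=(H,0,0)\tag{9}$$
for some $H$. Recalling that $u=(\tilde x,\tilde z,\tilde\lambda)$, define
$$P_i=\tilde x_i^*H_i,\qquad Q_i=\tilde x_i^\top H_i,\qquad P=\sum_iP_i,\qquad Q=\sum_iQ_i.$$

**Proposition 1.** *Suppose that $A$ has full row rank and $\|A\|\le a$. Suppose that a mode has $x\ne0$, and that $P_i$ is real and positive and $Q_i=0$ for every $i$. Then, after adding one variable per agent, there are an instance and an admissible initial point for which $(x^k)_{k\ge1}$ is periodic and nonconstant. Each $\Omega_i$ is a polytope with nonempty interior, on which $g_i$ is linear.*

*Proof.* Pad $\bar x$ with zeros, and set $b_i=A_i\bar x_i$ and $\bar v=(\bar x,0,\mathbf 1)$. For small $\delta>0$, define the periodic sequences
$$v^k=\bar v+\delta\operatorname{Re}(\zeta^kv),\qquad u^k=\bar v+\delta\operatorname{Re}(\zeta^ku).$$
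All their multipliers are positive. By (9), the second line of (1) holds exactly, and
$$-\Psi(u^k-v^k)-(\mathcal A+\mathcal B)v^k=(\bar h+\nu^k,0,0),$$
where $\bar h=-F(\bar x)-\mathbf A^\top\mathbf 1$ and $\nu^k=\delta\operatorname{Re}(\zeta^kH)+o(\delta)$. Therefore the first line of (1) holds if $\bar h_i+\nu_i^k\in\partial g_i(\tilde x_i^k)$ for all $i,k$.

For $l\not\equiv k\pmod T$, the hypotheses on $P_i$ and $Q_i$ give
$$\langle\nu_i^k,\tilde x_i^l-\tilde x_i^k\rangle=\tfrac12\delta^2P_i\big(\cos((k-l)\omega)-1\big)+o(\delta^2).$$
Fix $\delta$ so small that these finitely many numbers are negative. Then $\nu_i^k$ is normal to the polygon $\operatorname{conv}\{\tilde x_i^l\}_l$ at $\tilde x_i^k$.

It remains to obtain an admissible start and Slater's condition. Give agent $i$ a further scalar variable $s_i$, absent from the coupling constraints. Let $X_i$ be a box containing $x_i^0$ and $\bar x_i$ in its interior, and set
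$$\Omega_i=\operatorname{conv}\big(\{(\tilde x_i^l,0)\}_l\cup(X_i\times\{1\})\big),\qquad g_i=\langle\bar h_i,x_i\rangle+\Gamma s_i+\iota_{\Omega_i}.$$
For large $\Gamma$, the vector $(\nu_i^k,\ s/\rho_i-\Gamma)$ is normal to $\Omega_i$ at $(\tilde x_i^k,0)$, for all $k$ and $s\in\{0,1\}$. Start from $v^0$ with $s_i^0=1$, which is admissible. Then $s_i^k=0$ for $k\ge1$, and the other variables follow the periodic sequences above.

The point $\bar v$, with $s_i=0$, is a zero, so a v-GNE exists. The points $(\bar x_i,\frac12)$ are interior to $\Omega_i$ and satisfy the coupling constraints with equality. Since $A$ has full row rank, some nearby interior point is strictly feasible. ∎

We build the required mode from blocks that use disjoint variables and disjoint rows of $A$. The concatenation of their modes is a mode, and the quantities $P_i,Q_i$ add. Define the *surplus* of a mode as
$$\Sigma=\operatorname{Re}P-\tan(\omega/2)\operatorname{Im}P,$$
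which is also additive.

By (9), $h=-\Psi d-\mathcal A_0v-\mathcal Bu$ and $P=u^*h$. Moreover, $\operatorname{Re}(v^*\Psi d)=-\frac12\|d\|_\Psi^2$ and $\operatorname{Re}(u^*\mathcal Bu)=0$. Hence
$$\operatorname{Re}P=\tfrac12\|d\|_\Psi^2-\operatorname{Re}(e^*\Psi d)-\operatorname{Re}(u^*\mathcal A_0v).\tag{10}$$
For a block with one row, the equations $h_z=0$ and $\mathbf 1^\top h_\lambda=0$ read
$$\mathbf L\tilde\lambda=-\sigma^{-1}d_z,\qquad\sum_iA_i\tilde x_i=\mathbf 1^\top\tau^{-1}d_\lambda.\tag{11}$$
In the rest of this subsection, asymptotic notation refers to $\omega\to0$.

**Proposition 2.** *There is a block with two rows of norm $a$ and disjoint supports, and with two auxiliary variables per agent, that has the following property. For all small $\omega$, it has a mode with $x\ne0$ such that*
$$P_i,Q_i=O(1/\omega),\qquad\lim_{\omega\to0}\Sigma>0,\qquad\lim_{\omega\to0}\omega\,(\operatorname{Im}P-|Q|)>0.$$

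*Proof.* Put $\pi=M\xi$, with agent components $\pi_i$. The first row acts on the original variables and on one auxiliary scalar $y_i$ per agent:
$$A_i=(-a'\pi_i^\top,\ \varepsilon),\qquad a'=\sqrt{a^2-N\varepsilon^2},$$
where $\varepsilon>0$ is small and independent of $\omega$. Let
$$S=\tau^{-1}+\mathbf A\rho\mathbf A^\top+\mathbf L\sigma\mathbf L\succ0.$$
For a fixed $c\in\mathbb C$ and small $\omega$, define $t\in\mathbb C^N$ by
$$\big[S+(\zeta-1)(2\tau^{-1}-\mathbf L)\big]t=c\,\tau^{-1}\mathbf 1.$$
Take $x_i=(\xi_i,y_i)$, with $y$ determined by $\mathbf Ax=(\tau^{-1}-\mathbf L)t$, and set
$$v=\Big(x,\ 0,\ \frac c{\zeta-1}\mathbf 1-t\Big),\qquad e=\big((\zeta-1)x+\rho\mathbf A^\top t,\ \sigma\mathbf Lt,\ t\big).$$
Substitution verifies (9). The choice of $y$ gives $h_\lambda=0$, and the equation for $t$ is the $\lambda$-component of $\Psi d=(\Psi-\mathcal B)e$. The remaining equations hold identically.

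As $\omega\to0$, the vectors $x$ and $e$ stay bounded. Also $d=(0,0,c\mathbf 1)+O(\omega)$ and $t\to c\hat t$, where $\hat t=S^{-1}\tau^{-1}\mathbf 1$. Furthermore,
$$H=-\frac c{\mathrm i\omega}\mathbf A^\top\mathbf 1+O(1),\qquad\sum_iA_i\tilde x_i=c\beta+O(\omega),$$
the latter by (11). Thus $P_i,Q_i=O(1/\omega)$, and
$$P=\mathrm i\beta|c|^2/\omega+O(1),\qquad Q=\mathrm i\beta c^2/\omega+O(1).\tag{12}$$

Put $\beta'=\mathbf 1^\top\tau^{-1}\hat t$. Since $S\succeq\tau^{-1}$, we have $\beta'\le\beta$. Since $\mathbf L\tilde\lambda=0$, equations (10) and (12) give
$$\lim_{\omega\to0}\Sigma=-\beta'|c|^2-\theta_0+a'\operatorname{Re}(c)\sum_i\rho_i\|\pi_i\|^2\hat t_i.\tag{13}$$

The right side of (13) is continuous at $\varepsilon=0$, so we estimate it there. The identity $\mathbf 1^\top S\hat t=\beta$ and the bound $S\succeq\operatorname{diag}(\tau_i^{-1}+a^2\rho_i\|\pi_i\|^2)$ yield
$$a^2\sum_i\rho_i\|\pi_i\|^2\hat t_i=\beta-\beta'\ge\sum_i\frac{a^2\rho_i\|\pi_i\|^2}{1+a^2\rho_i\tau_i\|\pi_i\|^2}\ge a^2r,$$
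where we used $\sum_i\|\pi_i\|^2=1$. With $c=ar/(2\beta)$, the right side of (13) is therefore at least
$$-\beta c^2-\theta_0+arc=\theta'-\theta_0>0.$$
Fix $\varepsilon>0$ so small that it stays positive.

For the second row, use only new auxiliary scalars, each with coefficient $a/\sqrt N$. Repeat the construction with $c$ replaced by $\mathrm ic'$, where $0<c'<c$. The limiting surplus of this row is at least $-\beta c'^2$. For small $c'$, the total limiting surplus is therefore positive. By (12), the totals satisfy $\omega(\operatorname{Im}P-|Q|)\to2\beta c'^2>0$. ∎

The next block moves the quantities $P_i,Q_i$ between agents at negligible cost.

**Proposition 3.** *Fix $j\ge2$ and complex numbers $\hat P,\hat Q=O(1/\omega)$. There is a block with two rows of norm $a$ and disjoint supports, acting on two new auxiliary variables per agent, that has the following property. For all small $\omega$, it has a mode with*
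$$(P_j,Q_j)=(\hat P,\hat Q),\qquad P_i=Q_i=0\ \ (i\ne1,j),\qquad P,Q=O(1),\qquad\Sigma=O(\omega).$$

*Proof.* Consider first one row and one auxiliary scalar per agent, with $\mathbf A=(a/\sqrt N)I$. The first equation of (9) defines
$$u=v+(\zeta-1)(\Psi-\mathcal B)^{-1}\Psi v,$$
so $u$ and $h$ are linear in $v$. Restrict $v$ to the subspace $\mathbf 1^\top\sigma^{-1}z=0$. There $\mathbf 1^\top h_z=0$, and
$$v\longmapsto(h_z,\ h_\lambda,\ \tilde x_2,\dots,\tilde x_N,\ H_j)$$
is a linear map between spaces of dimension $3N-1$, where $H$ is the $x$-component of $h$.

This map is injective at $\omega=0$. Indeed, $h_z=0$ and $H_j=0$ force $\lambda=0$. Then $h_\lambda=0$ gives $\mathbf Ax=-\mathbf Lz$, so $\sum_ix_i=0$. Together with $x_2=\dots=x_N=0$, this gives $x=0$ and then $z=0$.

The map therefore has a uniformly bounded inverse for small $\omega$. We obtain a mode with prescribed $\tilde x_j$ and $H_j$, with $\tilde x_i=0$ for $i\ne1,j$, and with $\|v\|=O(|\tilde x_j|+|H_j|)$.

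In this mode, $d$ and $e$ are $O(\omega\|v\|)$. By (11), so are $\mathbf L\tilde\lambda$, $\mathbf L\lambda$ and $\sum_i\tilde x_i$. Since $H=-\rho^{-1}d_x-\mathbf A^\top\tilde\lambda$ is within $O(\omega\|v\|)$ of a multiple of $\mathbf 1$, we get $P,Q=O(\omega\|v\|^2)$. Also $\tilde\lambda^*\mathbf L\lambda=O(\omega^2\|v\|^2)$, so (10) gives $\operatorname{Re}P=O(\omega^2\|v\|^2)$.

Now take two such rows, with $(\tilde x_j,H_j)$ equal to $(\omega^{-1/2},H')$ and $(\mathrm i\omega^{-1/2},H'')$. Then
$$P_j=\omega^{-1/2}(H'-\mathrm iH''),\qquad Q_j=\omega^{-1/2}(H'+\mathrm iH'').$$
The prescribed values are attained with $H',H''=O(\omega^{-1/2})$. Hence $\|v\|^2=O(1/\omega)$, and the estimates follow. ∎

*Proof of Theorem 1.* Start with the block of Proposition 2. For each $j\ge2$, add a block from Proposition 3 so that the accumulated values are $P_j=\omega$ and $Q_j=0$. The totals $P,Q$ change by $O(1)$, and $\Sigma$ changes by $O(\omega)$. For large $T$, agent 1 therefore has
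$$\operatorname{Im}P_1>|Q_1|,\qquad\operatorname{Re}P_1-\tan(\omega/2)\operatorname{Im}P_1>0.\tag{14}$$

Give agent 1 two more auxiliary variables, absent from all constraints. Any $\tilde y\in\mathbb C^2$ defines a mode of these variables, with $v=\bar\zeta\tilde y$, $u=\tilde y$ and $H=-(1-\bar\zeta)\tilde y/\rho_1$. It adds
$$-(1-\bar\zeta)\|\tilde y\|^2/\rho_1\ \text{ to }P_1,\qquad-(1-\bar\zeta)\,\tilde y^\top\tilde y/\rho_1\ \text{ to }Q_1.$$
Choose $\|\tilde y\|^2=\rho_1\operatorname{Im}P_1/\sin\omega$. The new $P_1$ is then the positive real number in the second inequality of (14).

With this norm fixed, $\tilde y^\top\tilde y$ can be any complex number of modulus at most $\|\tilde y\|^2$. Since $|1-\bar\zeta|\ge\sin\omega$, the first inequality of (14) lets us make the new $Q_1$ zero.

The resulting $A$ has $2N$ rows of norm $a$ with disjoint supports. It thus has full row rank and $\|A\|=a$, and Proposition 1 applies. Each agent has received at most $2N+3$ auxiliary variables. ∎

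### C. Convergence of the forward-backward-half-forward

*Proof of Theorem 2.* Use the normalization of Appendix A, and put
$$e^k=u^k-v^k,\qquad d^k=v^{k+1}-v^k=e^k-\gamma\mathcal Be^k,$$
$$h^k=-e^k/\gamma-(\mathcal A+\mathcal B)v^k\in\mathcal Cu^k.$$
Since $\mathcal B$ is skew, $\|e^k\|\le\|d^k\|\le C\|e^k\|$. Fix a horizon $T$. Unless indicated otherwise, sums run over $0\le k\le T$. Define
$$R=\max_{k\le T+1}\|v^k\|,\qquad S=\sum\Big(D_k+\frac{\|e^k\|^2}{2\gamma}\Big),\qquad W=\sum\langle h^k,u^k\rangle\ge0.$$
We write $\mathcal E$ for any quantity bounded in absolute value by $C(\sqrt\gamma\,S+R^2)$. In particular, $\sum\|e^k\|^2$ and $\sum\sqrt{D_k}\,\|e^k\|$ are of this form, also when one index is shifted by one within the horizon.

*Step 1: energy balance.* We have $h^k=-d^k/\gamma-\mathcal Av^k-\mathcal Bu^k$ and
$$2\langle d^k,u^k\rangle=\|v^{k+1}\|^2-\|v^k\|^2+\|e^k\|^2-\gamma^2\|\mathcal Be^k\|^2.$$
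Therefore
$$\frac{\|v^{T+1}\|^2-\|v^0\|^2}{2\gamma}+W+S=-\sum\langle\mathcal Av^k,e^k\rangle+\mathcal E.\tag{15}$$

*Step 2: the cross term.* Write $F^k=F(x^k)$. Since $e_x^k=d_x^k+\gamma\mathbf A^\top e_\lambda^k$,
$$\langle\mathcal Av^k,e^k\rangle=\langle F^k,d_x^k\rangle+\langle\bar{\mathbf L}\lambda^k,e_\lambda^k\rangle+\gamma\langle\mathbf AF^k,e_\lambda^k\rangle.$$
The first two terms sum to $\mathcal E$. Indeed, $\langle\nabla\phi(x^k),d_x^k\rangle$ telescopes up to $O(\|e^k\|^2)$, and (7) controls the rest.

For the third term, (4) and (7) give
$$\gamma a\|F^k\|\le2\sqrt{\eta ND_k/\gamma}.\tag{16}$$
Split $e_\lambda^k=\mathbf 1\otimes\bar e^k+e_\perp^k$, where $\bar e^k$ is the average over the agents. Then
$$e_\perp^k=\lambda_\perp^{k+1}-\lambda_\perp^k+O(\gamma\|e^k\|).$$
By (16), the remainder contributes $\mathcal E$. Summation by parts and (7) give
$$\gamma\sum\langle\mathbf AF^k,\lambda_\perp^{k+1}-\lambda_\perp^k\rangle=O(R^2)-\gamma\sum_{k=1}^T\langle\mathbf A(F^k-F^{k-1}),\lambda_\perp^k\rangle=\mathcal E.$$
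Finally, $\langle\mathbf AF^k,\mathbf 1\otimes\bar e^k\rangle=\langle AF^k,\bar e^k\rangle$ and $\|\bar e^k\|\le\|e_\lambda^k\|/\sqrt N$. Using (16) once more, we obtain
$$-\sum\langle\mathcal Av^k,e^k\rangle\le\sqrt\eta\sum\Big(D_k+\frac{\|e_\lambda^k\|^2}\gamma\Big)+\mathcal E.\tag{17}$$

*Step 3: the share of the multipliers.* For $1\le k\le T$, let
$$\Delta^k=u^k-u^{k-1}=e^k-\gamma\mathcal Be^{k-1}.$$
Use the subgradient inequality for $G_1$ at $u_w^{k-1}$ and for $G_2$ at $u_\lambda^k$. Summing,
$$\sum_{k=1}^T\big(\langle h_w^{k-1},\Delta_w^k\rangle-\langle h_\lambda^k,\Delta_\lambda^k\rangle\big)\le G_1(u_w^T)+G_2(u_\lambda^0)\le W.\tag{18}$$
The last inequality holds because $0\le G_1(u_w^k)\le\langle h_w^k,u_w^k\rangle$ for every $k$, and likewise for $G_2$.

Let $\mathcal L(v)=\phi(x)+\langle\lambda,\mathbf Ax+\bar{\mathbf L}z\rangle$, whose gradient is $C$-Lipschitz. Then
$$
\begin{aligned}
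h_w^{k-1}&=-e_w^{k-1}/\gamma-\nabla_w\mathcal L(v^{k-1})-(E(x^{k-1}),0),\\
-h_\lambda^k&=e_\lambda^k/\gamma-\nabla_\lambda\mathcal L(v^k)+\bar{\mathbf L}\lambda^k.
\end{aligned}
$$
Both $v^{k-1}$ and $v^k$ lie within $C\|e^{k-1}\|$ of $u^{k-1}$. Hence the $k$th summand in (18) equals
$$\frac{\|e_\lambda^k\|^2-\langle e_w^{k-1},e_w^k\rangle}\gamma-\mathcal L(u^k)+\mathcal L(u^{k-1}),$$
up to an error of order
$$\big(\|e^{k-1}\|+\|e^k\|\big)\big(\|e^{k-1}\|+\|e^k\|+\sqrt{D_{k-1}}+\sqrt{D_k}\big).$$
These errors sum to $\mathcal E$. So do the terms in $\mathcal L$, because they telescope and $\|u^k\|\le3R$. Since $\sum_{k=1}^T\langle e_w^{k-1},e_w^k\rangle\le\sum\|e_w^k\|^2$, we conclude that
$$\sum\frac{\|e_\lambda^k\|^2}\gamma\le\sum\frac{\|e^k\|^2}{2\gamma}+\frac{\|e^0\|^2}{2\gamma}+\frac W2+\mathcal E.\tag{19}$$

*Step 4: convergence.* Nonexpansiveness of the resolvent gives $\|e^0\|\le C\|v^0\|$. Combining (15), (17) and (19),
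$$\|v^{T+1}\|^2+2\gamma(1-\sqrt\eta)S\le C\|v^0\|^2+C\gamma(\sqrt\gamma\,S+R^2).$$
Choose $\gamma_0\le1$ so that $C\sqrt{\gamma_0}\le1-\sqrt\eta$ and $C\gamma_0\le\frac12$. Taking the maximum over horizons up to $T$ gives $R\le C\|v^0\|$. It follows that $S$ is bounded independently of $T$.

Thus $(v^k)$ is bounded and $e^k\to0$, so every cluster point is a zero. The bound on $R$ holds relative to every zero and from every starting time. Applying it to a cluster point proves convergence. ∎

### D. Analysis of the case study

Let $\Pi_r$ be the orthogonal projection onto the line $\Lambda_r=\{(p,q):q=\alpha(r)p\}$. In this subsection, $r$ denotes a small radius.

**Proposition 4.** *Fix $\rho,B>0$. There is $C$ such that, for all small $r$ and all $\|y\|\le Br$,*
$$\|\operatorname{prox}_{\rho\psi}(y)-\Pi_ry\|\le Cr/\sqrt{\ell(r)}.$$

*Proof.* As a function of $\ell$, the slope $\alpha$ satisfies $|d\alpha/d\ell|\le2/\ell$. Hence
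$$|\alpha(t)-\alpha(r)|\le4|\log(t/r)|/\ell(r)\qquad\text{for }t\le\sqrt r.\tag{20}$$

Let $x\in\Lambda_r$ with $\|x\|\le Br$. The term indexed by $t$ in (6) is at most $Brt|\alpha(t)-\alpha(r)|-t^2/\ell(t)$. There are three cases.

- If $t\ge\sqrt r$, it is negative for small $r$.
- If $t\le r$, it is at most $4Br^2/\ell(r)$, by (20).
- If $t=\varsigma r\in[r,\sqrt r]$, it is at most $(4B\varsigma\log\varsigma-\varsigma^2)\,r^2/\ell(r)$.

So $\psi(x)\le Cr^2/\ell(r)$ for such $x$. For an arbitrary $x$ with $\|x\|\le Br$, the choice $t=Br/\rho$ in (6), together with (20), gives
$$\rho\psi(x)\ge Br\operatorname{dist}(x,\Lambda_r)-Cr^2/\ell(r).$$

Now let $x=\operatorname{prox}_{\rho\psi}(y)$, so that $\|x\|\le\|y\|$. Comparing the proximal objective at $x$ and at $\Pi_ry$ gives
$$\tfrac12\|x-\Pi_ry\|^2\le\rho\psi(\Pi_ry)-\rho\psi(x)+\langle x-\Pi_ry,\,y-\Pi_ry\rangle.$$
The inner product is at most $Br\operatorname{dist}(x,\Lambda_r)$. The two bounds on $\psi$ finish the proof. ∎

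*Proof of Theorem 3.* (i) The point $x=0$ is a v-GNE with multiplier $1$. If $x$ is any v-GNE, its variational inequality, tested at $0$, gives
$$q_1^2+q_2^2+\psi(x_1)+\psi(x_2)\le q_1+q_2\le0.$$
Hence $q_i=0$ and $\psi(p_i,0)=0$. Taking $t$ small in (6), with $|\sin s(t)|=1$, shows that $\psi(p,0)>0$ for $p\ne0$. So $x=0$. The convergence of FB follows from Lemma 2.

(ii) The states with $x_1=x_2=(p,q)$, $z=0$ and $\lambda_1=\lambda_2=1+\nu$ are invariant under (1). For small $(p,q,\nu)$, the box and the multiplier projection are inactive, and (1) becomes
$$
\begin{gathered}
(\tilde p,\tilde q)=\operatorname{prox}_{\rho\psi}\big(p+\rho q,\ q-\rho(p+q+\nu)\big),\\
p^+=\tilde p,\qquad q^+=\tilde q-\kappa q,\qquad\nu^+=\nu+\tau\tilde q,
\end{gathered}\tag{21}
$$
where $\kappa=\rho\tau<1$. Put
$$\hat p=p+\frac{\rho q}{1+\kappa},\qquad w=\begin{bmatrix}\hat p\\\nu\end{bmatrix},\qquad Z=\begin{bmatrix}\rho\kappa/(1+\kappa)&\rho\\-\tau&0\end{bmatrix}.$$
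The matrix $Z$ has positive trace and determinant. So there is $Y\succeq I$ with $YZ+Z^\top Y\succ0$. Let $r=\|w\|_Y$.

For a large integer $j$, put $\varepsilon=1/(2\pi j)$, and define $r_{\rm in}<r_{\rm out}$ by
$$s(r_{\rm out})=2\pi j+\tfrac\pi2,\qquad s(r_{\rm in})=2\pi j+\tfrac{3\pi}2.$$
With $c=2/(1-\kappa)$, we claim that the set
$$\mathcal R_j=\{(p,q,\nu):\ r_{\rm in}\le r\le r_{\rm out},\ |q|\le c\,\varepsilon r\}$$
is invariant. The constants below depend only on $\rho$ and $\tau$.

On $\mathcal R_j$ we have $|\alpha(r)|\le\varepsilon$ and $\ell(r)^{-1/2}=O(\varepsilon^2)$. Proposition 4 gives
$$\tilde p=p+\rho q-\alpha(r)\rho(\hat p+\nu)+O(\varepsilon^2r),\qquad\tilde q=\alpha(r)\hat p+O(\varepsilon^2r).$$
Substituting into (21), we find $w^+=w-\alpha(r)Zw+O(\varepsilon^2r)$. Therefore
$$(r^+)^2=r^2-\alpha(r)\,w^\top(YZ+Z^\top Y)w+O(\varepsilon^2r^2).\tag{22}$$
In particular, $r^+=(1+O(\varepsilon))r$. Since $1+\kappa c=c-1$, for large $j$ we have
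$$|q^+|\le(c-1+O(\varepsilon))\,\varepsilon r\le c\,\varepsilon r^+.$$

For large $j$, we also have $\alpha(r)\ge\varepsilon/2$ on $[r_{\rm out}/2,r_{\rm out}]$ and $\alpha(r)\le-\varepsilon/2$ on $[r_{\rm in},2r_{\rm in}]$. By (22), $r$ decreases on the first interval and increases on the second. One step changes $r$ by a factor $1+O(\varepsilon)$, so it cannot jump over either interval. This proves the claim.

The sets $\mathcal R_j$ are nonempty, consist of admissible points, and shrink to the origin. Take an orbit in one of them, and suppose that $(p^k,q^k)\to0$. By (21), $(\tilde p^k,\tilde q^k)\to0$ as well. Since $r_{\rm in}\le r\le r_{\rm out}$ along the orbit, a subsequence of $\nu^k$ converges to some $\bar\nu\ne0$. Passing to the limit in (21) gives $(0,-\bar\nu)\in\partial\psi(0)$.

On the other hand, the term indexed by $t$ in $\psi(0,q)$ is positive only if $t/\ell(t)<|q|$. Thus $\psi(0,q)=o(|q|)$ as $q\to0$, which forces $\bar\nu=0$. This is a contradiction. ∎
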